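# Estimation of the maximal jump in multivariate random design regression: necessary and sufficient conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A regression function on $\mathbb R^d$ equals one continuous function on an unknown region and another one outside it. The design distribution is only required to have a convex body as its support. We determine when the maximal jump can be estimated consistently from an independent and identically distributed sample.

If the response only satisfies an $L\log L$ condition and the region ranges over a diffeomorphism invariant class of regular open sets, this is possible if and only if the class satisfies a thickness condition. The condition holds for edges of packing dimension less than $d$. It fails for planar Jordan curves of Hausdorff dimension one and, for $d\ge3$, for closed surfaces of finite area. If the region is any Borel set, $d\ge2$, and the conditional distributions belong to a known compact family with bounded $L\log L$ moments, it is possible if and only if no member of the family is a mixture of members with exactly two different means. For additive errors independent of the design, with unknown distribution and without any moments, we estimate the size and the location of the maximal jump strongly consistently for every Borel region.

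*AMS classification:* Primary 62G08; secondary 62G20.

*Key words and phrases:* Edge estimation, maximal jump, nonparametric regression, strong consistency.

## 1 Introduction

Consider independent copies $(X_1,Y_1),(X_2,Y_2),\dots$ of a random vector $(X,Y)$ in $\mathbb R^d\times\mathbb R$. Write $\mu$ for the distribution of $X$ and $m$ for the regression function. We always assume that $m$ is bounded and that the support $S$ of $\mu$ is compact and convex with nonempty interior $S^\circ$. Neither $S$ nor $\mu$ is known, and $\mu$ may be singular or discrete.

For a Borel set $B$, let $R(B)$ be the essential range of $m$ on $B\cap S^\circ$, that is, the support of the image under $m$ of the restriction of $\mu$ to $B\cap S^\circ$. The set of limit values of $m$ at $z\in S$ and the jump at $z$ are
$$R(z)=\bigcap_{r>0}R(B(z,r)),\qquad \Delta(z)=\operatorname{diam}R(z),$$
where $B(z,r)$ is the open ball. The function $\Delta(\cdot)$ is upper semicontinuous. Our targets are
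$$\Delta=\max_{z\in S}\Delta(z),\qquad Z^*=\{z\in S:\Delta(z)=\Delta\}.\tag{1}$$
The main model is
$$m=f\cdot I_A+g\cdot I_{A^c},\qquad f,g:\mathbb R^d\to\mathbb R\text{ continuous},\quad A\text{ a Borel set}.\tag{2}$$
Here $\Delta(z)=|f(z)-g(z)|$ if both $S^\circ\cap A$ and $S^\circ\setminus A$ carry mass in every neighborhood of $z$, and $\Delta(z)=0$ otherwise.

Kohler and Krzyżak (2013) treat $d=1$ and finitely many jumps. Apart from the values of $m$ at the jumps, this is (2) with $A$ a finite union of intervals. They obtain strongly consistent estimates of (1) under
$$\mathbf E\{|Y|\log_+|Y|\}<\infty,\tag{3}$$
without a design density and without knowing a modulus of continuity of $f$ and $g$.

The multivariate literature restricts the geometry of the edge. Korostelev and Tsybakov (1993) develop the minimax theory for smooth edges. Differences of local averages along regular edges are studied by Müller and Song (1994) and in the monograph of Qiu (2005). Gunsilius and Van Dijcke (2023) use the Mumford–Shah functional, which penalizes the area of the edge. Closest to our aim is Henneuse (2024), who estimates the jump set in Hausdorff distance from a regular grid design, under geometric conditions that allow corners and self-intersections. To our knowledge, it has not been determined which restrictions consistency really needs.

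We show that this depends on the errors. Under (3) alone, a geometric restriction is unavoidable, and Theorem 1 identifies it for every diffeomorphism invariant class of regular open regions. For example, finite length of a Jordan curve is enough in the plane, whereas finite area of a surface is not enough in space. With independent errors, or with a constant conditional variance and slightly more than two moments, no restriction on $A$ is needed (Theorem 2). Theorem 3 characterizes, for $d\ge 2$, the compact families of conditional distributions with bounded $L\log L$ moments that have this property. We do not study rates, and our impossibility results concern the size $\Delta$.

The obstacle is that an edge can oscillate so quickly that local averages see a continuous ramp where $m$ jumps. The local distribution of $Y$, however, may reveal that an average comes from mixing two levels. We use this to estimate the set of values of $m$ on a window. A continuous function maps a connected set onto an interval, so a gap in this set proves that the window contains a jump, whatever the edge looks like.

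Several tools are borrowed. Averaging over sets of empirical mass at least $1/\log n$ comes from Kohler, Krzyżak and Walk (2011) and Kohler and Krzyżak (2013). Local dispersion is used to recognize windows that straddle an edge by Horowitz and Pavlidis (1976) and by Gijbels, Lambert and Qiu (2007). Topological obstructions to consistency go back to Le Cam and Schwartz (1960) and Dembo and Peres (1994). The necessary conditions in the weak topology of Dembo and Peres (1994) and Boeken et al. (2026) require densities or tests of finite precision. We avoid both by averaging a test over random diffeomorphisms.

### 1.1 Notation

We write $I_A$ for the indicator of $A$ and $\log_+t=\log\max\{t,1\}$. A set $A$ is *regular open* if it is the interior of its closure. Then $\partial A$ is nowhere dense, and every open set meeting $\partial A$ contains a ball in $A$ and a ball in $A^c$. Sets $K_1,K_2,\dots$ *shrink to* $z$ if each ball around $z$ contains all but finitely many of them.

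The largest gap of a nonempty compact set $R\subset\mathbb R$ is
$$\operatorname{gap}R=2\max_{\min R\le y\le\max R}\operatorname{dist}(y,R).$$
Put $\gamma(z)=\operatorname{gap}R(z)$ and $\gamma=\sup_{z\in S}\gamma(z)$. Always $\gamma(z)\le\Delta(z)$. Under (2) equality holds, because $R(z)$ has at most two elements.

### 1.2 Outline

Section 2 introduces two estimates. Section 3 states the results, and Section 4 contains the proofs.

## 2 Definition of the estimates

A *cube of level* $\ell\ge0$ is a set $2^{-\ell}(k+[0,1)^d)$ with $k\in\mathbb Z^d$. It is *inner* if its closure lies in the interior of the convex hull of $X_1,\dots,X_n$. It is *heavy* if it contains $X_i$ for at least $n/\log n$ indices $i\le n$. Let $\mathcal C_n$ consist of the inner heavy cubes of level at most $\log n$.

For $C\in\mathcal C_n$ let $P_{n,C}$ be the empirical distribution of those $Y_i$ with $X_i\in C$. With $[y]_n=\max\{-n^{1/8},\min\{y,n^{1/8}\}\}$ put
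$$m_n(C)=\int[y]_n\,P_{n,C}(dy).$$
Ties below are broken by a fixed enumeration. Quantities that are undefined for small $n$ are given arbitrary fixed values.

**The difference estimate.** Fix a function $\psi:(0,1]\to(0,\infty)$, called a *gauge*. Let $\ell_n$ be the largest $\ell\le\log n$ such that all inner cubes of level $\ell$ are heavy. Let $h_n$ be the smallest $h\in\{1,2^{-1},\dots,2^{-n}\}$ with $\psi(h)>\sqrt d\,2^{-\ell_n}$. Set
$$\hat\Delta_n=\max\{|m_n(C)-m_n(C')|:\ C,C'\in\mathcal C_n,\ \operatorname{diam}(C\cup C')\le2h_n\},$$
and let $\hat z_n$ be the center of a cube in the maximizing pair.

**The gap estimate.** A *window of level* $j\ge0$ is an open set $2^{-j}(k+(-1,1)^d)$ with $k\in\mathbb Z^d$. Let $\mathcal W_n$ consist of the windows of level at most $\log n$ that contain a member of $\mathcal C_n$. For any set $W$, let $a_n(W)$ and $b_n(W)$ be the minimum and the maximum of $m_n(C)$ over $C\in\mathcal C_n$ with $C\subset W$.

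Given numbers $s_n(C)\ge0$, which measure the spread of $m$ on $C$, put
$$d_n(y,W)=\min_{C\in\mathcal C_n,\ C\subset W}\big(|y-m_n(C)|+s_n(C)\big),$$
$$G_n(W)=2\max_{a_n(W)\le y\le b_n(W)}\min\{y-a_n(W),\ b_n(W)-y,\ d_n(y,W)\}.$$
We estimate $\Delta$ by
$$\tilde\Delta_n=\max_{W\in\mathcal W_n}G_n(W),$$
and let $\tilde z_n$ be the center of the window in $\mathcal W_n$ that maximizes $G_n(W)-\operatorname{diam}W$. For $\delta>0$, let $\tilde\Gamma_n(\delta)$ be the set of centers of the windows that are minimal under inclusion in $\{W\in\mathcal W_n:G_n(W)>\delta\}$.

For independent errors, let $\tau_n$ be the unique positive solution of
$$\tau\big(1+b_n(\mathbb R^d)-a_n(\mathbb R^d)\big)+\frac1n\sum_{i=1}^n\min\{2,\tau|Y_i|\}=\frac12,$$
and use
$$p_n(C)=\Big|\int e^{\mathrm i\tau_ny}P_{n,C}(dy)\Big|^2,\qquad s_n(C)^2=\frac6{\tau_n^2}\Big(\max_{C'\in\mathcal C_n}p_n(C')-p_n(C)\Big).\tag{4}$$
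For errors of constant variance, let $v_n(C)$ be the variance of $[y]_n$ under $P_{n,C}$, and use
$$s_n(C)^2=v_n(C)-\min_{C'\in\mathcal C_n}v_n(C').\tag{5}$$

## 3 Main results

Call $A$ **$\psi$-thick** if the following holds for every open set $V$ meeting $\partial A$. For all sufficiently small $r$, the set $V$ contains two balls of radius $\psi(r)$ whose centers are at most $r$ apart, one contained in $A$ and the other in $A^c$. This is a very weak form of the corkscrew condition of Jerison and Kenig (1982). The gauge may decay arbitrarily fast, and the meaning of "sufficiently small" may depend on $A$ and $V$.

Call a class of sets *invariant* if it is preserved by every $C^\infty$ diffeomorphism of $\mathbb R^d$ that is the identity outside a compact set.

**Theorem 1.** *Let $d\ge1$ and let $\mathcal A$ be a nonempty invariant class of regular open sets. The following are equivalent.*

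**a)** *There is one gauge $\psi$ such that every $A\in\mathcal A$ is $\psi$-thick.*

**b)** *There are estimates satisfying*
$$\hat\Delta_n\to\Delta\quad\text{and}\quad\operatorname{dist}(\hat z_n,Z^*)\to0\qquad a.s.\tag{6}$$
*for every distribution for which (2) holds with $A\in\mathcal A$ and (3) holds.*

**c)** *There are tests $T_n$, based on $n$ observations, with $\mathbf P\{T_n=\Delta\}\to1$ for every distribution for which (2) holds with $A\in\mathcal A$, $Y\in\{0,1\}$ and $\Delta\in\{0,1\}$.*

*Moreover, under (2) and (3), the difference estimate with gauge $\psi$ satisfies (6) for every $\psi$-thick Borel set $A$.*

So either the difference estimate is strongly consistent for some gauge, or no method can even separate a jump of size one from continuity.

**Corollary 1.** **a)** *Under (2) and (3), the difference estimate with $\psi(r)=e^{-1/r}$ satisfies (6) whenever $A$ is regular open and $\partial A$ has packing dimension less than $d$.*

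**b)** *For $d=2$, let $\mathcal A$ consist of the interiors of the Jordan curves of Hausdorff dimension one. For $d\ge3$, let it consist of the bounded regular open sets whose boundary is homeomorphic to $\partial B(0,1)$ and has finite $(d-1)$-dimensional Hausdorff measure. Then tests as in Theorem 1 c) do not exist.*

Part a) covers rectifiable Jordan curves and Hölder graphs of any unknown exponent. The next theorem has no geometric assumption at all.

**Theorem 2.** *Let $d\ge1$ and let $m$ be any bounded measurable function. Assume one of the following.*

*(i) $Y=m(X)+\epsilon$, where $\epsilon$ is independent of $X$ and need not be integrable, and $s_n$ is given by (4).*

*(ii) $\mathbf{Var}\{Y|X\}$ is constant, $\mathbf E\{Y^2\log_+|Y|\}<\infty$, and $s_n$ is given by (5).*

*Then the following statements hold almost surely.*

**a)** $\gamma\le\liminf\tilde\Delta_n\le\limsup\tilde\Delta_n\le\Delta$.

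**b)** *If $\gamma=\Delta$, in particular if (2) holds with an arbitrary Borel set $A$, then $\tilde\Delta_n\to\Delta$ and $\operatorname{dist}(\tilde z_n,Z^*)\to0$.*

**c)** *If $\delta>0$ and $\Gamma(\delta)=\{z:\Delta(z)\ge\delta\}$ is nonempty and is the closure of $\{z:\gamma(z)>\delta\}$, then $\tilde\Gamma_n(\delta)\to\Gamma(\delta)$ in Hausdorff distance.*

In case (i), $m$ is determined up to an additive constant, which does not affect the targets.

**Remark 1.** Under (2), the closure condition in c) holds for all but countably many $\delta$. Indeed, if it fails, $\delta$ is the maximum of $\Delta(\cdot)$ on a ball with rational center and radius. Now let $m$ be composed of $N\ge2$ continuous functions on arbitrary Borel pieces. Then $\gamma(z)\ge\Delta(z)/(N-1)$, so c) recovers the entire jump set whenever all nonzero jumps exceed $(N-1)\delta$.

To characterize the error models for which geometry is irrelevant, let $\mathcal Q$ be a known nonempty set of distributions on $\mathbb R$. Assume that it is weakly compact and that $\sup_{Q\in\mathcal Q}\int|y|\log_+|y|\,Q(dy)<\infty$. Let $\mathcal Q_a$ consist of its members with mean $a$. For a probability measure $\pi$ on $\mathcal Q$, write $\bar\pi=\int Q\,\pi(dQ)$.

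**Theorem 3.** *For $d\ge2$ and $\mathcal Q$ as above, the following are equivalent.*

**a)** *No member of $\mathcal Q$ equals $(1-\lambda)\bar\pi_a+\lambda\bar\pi_b$ with $a<b$, $0<\lambda<1$, and probability measures $\pi_a$ on $\mathcal Q_a$ and $\pi_b$ on $\mathcal Q_b$.*

**b)** *There are estimates satisfying (6) whenever (2) holds and the conditional distribution of $Y$ given $X$ lies in $\mathcal Q$ almost surely.*

**c)** *Some estimate converges to $\Delta$ in probability for all distributions in b) for which $X$ is uniform on $[0,1]^d$ and $A$ is the region above the graph of a continuous function or between two such graphs.*

**Remark 2.** For a family parametrized by its mean, a) says that no three members are collinear. By Jensen's inequality it holds if the second moment is a strictly convex function of the mean. On compact parameter intervals it therefore holds for Poisson responses and for binomial responses with at least two trials. It fails for Bernoulli responses.

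It also holds for normal errors with an arbitrary variance function, when means and variances range over known compact intervals. At $2\pi/(b-a)$, the characteristic function of the mixture has the same argument as that of the point mass at $a$. This excludes a normal distribution with mean in $(a,b)$. For uniform errors of varying width it fails as soon as $\mathcal Q$ contains the uniform distributions on $[0,1]$, $[1,2]$ and $[0,2]$.

**Remark 3.** With three arbitrary pieces, $\Delta$ cannot be estimated consistently, even with uniform design and no noise. Take disjoint closed balls $B_k\subset(0,1)^d$ shrinking to a point. For $\omega\in\{-1,0,1\}^{\mathbb N}$ let $m=\omega_k$ on $B_k$ and $m=0$ elsewhere. The distribution depends continuously on $\omega$ in total variation, and $\Delta=2$ for a comeager set of $\omega$. By Baire's theorem, a consistent estimate would exceed $3/2$ with probability at least $1/2$ for all large $n$ on a nonempty open set of $\omega$. That set contains a finitely supported sequence, for which $\Delta\le1$.

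## 4 Proofs

Let $\mathcal C$ be the countable set of cubes whose closure lies in $S^\circ$. Each has positive mass, and $\mathcal C_n\subset\mathcal C$ almost surely. For $C\in\mathcal C$ put
$$m(C)=\mathbf E\{m(X)|X\in C\},\qquad D(C)=\mathbf E\{|m(X)-m(C)|\mid X\in C\}.$$
Let $C_\ell(x)$ be the cube of level $\ell$ containing $x$. Our first lemma adapts Lemma 1 of Kohler and Krzyżak (2013).

**Lemma 1.** *Each of the following holds almost surely.*

**a)** *Every compact subset of $S^\circ$ eventually lies in the interior of the convex hull of the design points. Every $C\in\mathcal C$ eventually belongs to $\mathcal C_n$. Furthermore, $\ell_n\to\infty$ and $h_n\to0$.*

**b)** *Eventually $\mu(C)\ge1/(2\log n)$ for all $C\in\mathcal C_n$. For given measurable functions $H_n$ with $|H_n|\le n^{1/4}$ for large $n$,*
$$\max_{C\in\mathcal C_n}\Big|\int H_n\,dP_{n,C}-\mathbf E\{H_n(Y)|X\in C\}\Big|\to0.$$

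**c)** *Under (3), or in case (i) of Theorem 2, there are constants $c_n$ such that*
$$\varepsilon_n:=\max_{C\in\mathcal C_n}|m_n(C)-c_n-m(C)|\to0.\tag{7}$$
*Under (3) one can take $c_n=0$.*

**Proof.** The design points are almost surely dense in $S$. So the interiors of their convex hulls increase to $S^\circ$. The rest of a) follows from the strong law of large numbers, because $\mathcal C$ has finitely many members of each level.

There are $O(n^d)$ cubes in $\mathcal C$ of level at most $\log n$. For each of them, apply Hoeffding's inequality to the centered variables
$$I_C(X_i)-\mu(C)\quad\text{and}\quad\big(H_n(Y_i)-\mathbf E\{H_n(Y)|X\in C\}\big)I_C(X_i).$$
Each of the two averages exceeds $n^{-1/8}$ in absolute value with probability at most $2\exp(-n^{1/4}/8)$. The Borel–Cantelli lemma gives b), with the maximum eventually bounded by $n^{-1/8}\log n$.

Under (3), the truncation bias on any $C\in\mathcal C_n$ is eventually at most
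$$2\log n\cdot\mathbf E\{|Y|I_{\{|Y|>n^{1/8}\}}\}\le16\,\mathbf E\{|Y|\log_+|Y|\,I_{\{|Y|>n^{1/8}\}}\}\to0.\tag{8}$$
In case (i) take $c_n=\mathbf E[\epsilon]_n$. Then
$$|\mathbf E[y+\epsilon]_n-c_n-y|\le|y|\,\mathbf P\{|\epsilon|>n^{1/8}-|y|\},$$
which tends to zero uniformly for bounded $y$. In both cases c) follows from b). □

The estimates do not change when a constant is added to all $m_n(C)$. We therefore take $c_n=0$ from now on.

**Lemma 2.** **a)** *If sets $K_k$ with $\mu(K_k\cap S^\circ)>0$ shrink to $z\in S$, then $\limsup\operatorname{diam}R(K_k)\le\Delta(z)$. If they are open neighborhoods of $z$, then $\operatorname{gap}R(K_k)\to\gamma(z)$.*

**b)** *Every window $W$ meeting $S$ contains a point $z\in S$ with $\gamma(z)\ge\operatorname{gap}R(W)$.*

**Proof.** The compact sets $R(B(z,r))$ decrease to $R(z)$, so they converge to it in Hausdorff distance. Diameter and gap are continuous in this distance. For each $r$, eventually $R(K_k)\subset R(B(z,r))$. For neighborhoods we also have $R(z)\subset R(K_k)$. This proves a).

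For b), we may assume that $R(W)$ has a largest gap $(\alpha,\beta)$ of positive length. Restrict $\mu$ to $W\cap S^\circ\cap\{m\le\alpha\}$ and to $W\cap S^\circ\cap\{m\ge\beta\}$. The supports of these two nonzero measures are closed, both meet $W\cap S^\circ$, and together they cover it. This set is convex, hence connected, so it contains a point $z$ of both supports. Then $R(z)$ meets both $(-\infty,\alpha]$ and $[\beta,\infty)$. As a subset of $R(W)$, it misses $(\alpha,\beta)$. □

**Lemma 3.** *Assume (7). Suppose that there are numbers $s(C)\ge0$, $C\in\mathcal C$, and a nondecreasing function $e\ge 0$ with $e(0+)=0$ such that*
$$\max_{C\in\mathcal C_n}|s_n(C)-s(C)|\to0\quad a.s.,\tag{9}$$
$$s(C_\ell(x))\to0\quad(\ell\to\infty)\quad\text{for }\mu\text{-almost all }x\in S^\circ,\tag{10}$$
$$D(C)\le s(C)+e(\operatorname{diam}C)\quad\text{for all }C\in\mathcal C.\tag{11}$$
*Then statements a)–c) of Theorem 2 hold almost surely.*

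**Proof.** Fix a window $W$ meeting $S$. For $C\subset W$, the mean $m(C)$ lies in the convex hull of $R(W)$. Hence
$$G_n(W)\le b_n(W)-a_n(W)\le\operatorname{diam}R(W)+2\varepsilon_n.\tag{12}$$

By martingale convergence, $m(C_\ell(x))\to m(x)$ for $\mu$-almost all $x\in S^\circ$. Together with (10), this provides for each $\eta>0$ finitely many cubes $C\subset W$ in $\mathcal C$ with $s(C)<\eta$ whose means come within $\eta$ of every point of $R(W)$. These cubes eventually belong to $\mathcal C_n$. Thus $a_n(W)\to\min R(W)$, $b_n(W)\to\max R(W)$ and, uniformly in $y$,
$$d_n(y,W)\le\operatorname{dist}(y,R(W))+o(1).$$
Conversely, $\operatorname{dist}(m(C),R(W))\le D(C)$ for $C\subset W$. So (7), (9) and (11) give, uniformly in $y$,
$$d_n(y,W)\ge\operatorname{dist}(y,R(W))-e(\operatorname{diam}W)-o(1).$$
Since the endpoints of the convex hull of $R(W)$ belong to $R(W)$, we conclude that
$$\operatorname{gap}R(W)-2e(\operatorname{diam}W)\le\liminf G_n(W)\le\limsup G_n(W)\le\operatorname{gap}R(W).\tag{13}$$

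Finitely many windows of each level meet $S$. Every sequence of such windows therefore has a subsequence that is either constant or shrinks to a point of $S$.

a) The lower bound follows from (13) and Lemma 2 a), applied to small windows containing any given $z$. For the upper bound, consider the maximizing windows. Along a constant subsequence use (13) and Lemma 2 b). Along a shrinking subsequence use (12) and Lemma 2 a).

b) Let $W_n$ be the window defining $\tilde z_n$. The argument for the lower bound shows that
$$\liminf\big(G_n(W_n)-\operatorname{diam}W_n\big)\ge\gamma=\Delta.$$
A fixed window has $\limsup G_n(W)\le\Delta$, so it cannot occur infinitely often. If a subsequence shrinks to $z$, then (12) and Lemma 2 a) give $\Delta(z)\ge\Delta$. Thus every limit point of $\tilde z_n$ lies in $Z^*$.

c) A point $z$ with $\gamma(z)>\delta$ lies in arbitrarily small windows for which eventually $G_n(W)>\delta$. Each of these contains a minimal window with that property. Hence $\operatorname{dist}(z,\tilde\Gamma_n(\delta))\to0$. By density and compactness this holds uniformly on $\Gamma(\delta)$.

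Now take minimal windows $W_n$ along any subsequence. Suppose that one window $W$ occurs infinitely often. By (13) and Lemma 2 b), it meets $\Gamma(\delta)$. Being open, it contains a point with $\gamma(z)>\delta$. Some strictly smaller window then eventually has $G_n>\delta$, contrary to minimality. So a further subsequence shrinks to a point, and this point belongs to $\Gamma(\delta)$ by (12) and Lemma 2 a). □

**Lemma 4.** *Let $\mathcal A$ be invariant, let $T_n$ be as in Theorem 1 c), and let $S$ be a closed ball. There are measurable functions $t_n:(S\times\{0,1\})^n\to[0,1]$ with two properties.*

**a)** *$\mathbf E_Pt_n\to\Delta$ for every distribution $P$ in Theorem 1 c) whose design has support $S$.*

**b)** *The map $P\mapsto\mathbf E_Pt_n$ is weakly continuous at every $P$ whose design has no atoms and gives no mass to $\partial S$.*

**Proof.** For each rational ball with closure in $S^\circ$, take a smooth function that is positive on the ball and zero elsewhere. Multiply these functions by each of the $d$ unit vectors and enumerate the resulting fields as $v_1,v_2,\dots$. Rescale $v_k$ by a positive factor so that its Lipschitz constant and its $C^k$ norm are at most $2^{-k-1}$. With independent $\xi_k$, uniform on $[-1,1]$, put
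$$\Phi=\mathrm{id}+\sum_k\xi_kv_k.$$
This is a $C^\infty$ diffeomorphism that fixes every point outside $S^\circ$. We may take $T_n$ to be $\{0,1\}$-valued. Define
$$t_n\big((x_i,y_i)_{i\le n}\big)=\mathbf E\,T_n\big((\Phi(x_i),y_i)_{i\le n}\big).$$
For fixed $\Phi$, the vector $(\Phi(X),Y)$ satisfies (2) with region $\Phi(A)\in\mathcal A$, and has the same $S$ and the same $\Delta$. Dominated convergence proves a).

Let $x_1,\dots,x_n\in S^\circ$ be distinct. Surround them by disjoint balls from our list, and condition on all $\xi_k$ except the $nd$ coefficients that belong to these balls. For $x'$ near $x$, the vector $(\Phi(x_i'))_{i\le n}$ is then uniform on a nondegenerate box in $\mathbb R^{nd}$. The center and the side lengths of the box depend continuously on $x'$, so this distribution is continuous in total variation. By dominated convergence, $t_n$ is continuous at $x$.

For $P$ as in b), the function $t_n$ is therefore continuous $P^n$-almost everywhere. Weak convergence to $P$ implies weak convergence of the $n$-fold products, and b) follows. □

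**Proof of Theorem 1.** *Consistency of the difference estimate.* Let $A$ be $\psi$-thick. For the maximizing pair,
$$\hat\Delta_n\le\operatorname{diam}R(C\cup C')+2\varepsilon_n.$$
Since $h_n\to0$, every subsequence has a further one along which $C\cup C'$ shrinks to some $z\in S$. Along it, $\limsup\hat\Delta_n\le\Delta(z)$ by Lemma 2. Both parts of (6) thus follow once $\liminf\hat\Delta_n\ge\Delta$.

Assume $\Delta>0$. Take $z\in Z^*$, $\eta>0$, and a ball $B$ around $z$ on which $f$ and $g$ vary by at most $\eta$. The convex set $B\cap S^\circ$ meets $A$ and $A^c$, hence also $\partial A$. Choose an open set $V$ meeting $\partial A$ whose closure lies in $B\cap S^\circ$.

For large $n$, thickness provides two balls in $V$ of radius $\psi(h_n)>\sqrt d\,2^{-\ell_n}$. They are disjoint with centers at most $h_n$ apart, so their union has diameter at most $2h_n$. The cubes of level $\ell_n$ containing the centers lie inside the balls. These cubes are inner by Lemma 1, and therefore heavy. Consequently $\hat\Delta_n\ge\Delta-2\eta-2\varepsilon_n$. This proves the last assertion of the theorem, and that a) implies b).

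*b) implies c).* Take $T_n=I_{\{\hat\Delta_n>1/2\}}$.

*c) implies a).* Fix a rational open ball $U$, let $S=\overline U$, and take $t_n$ from Lemma 4. Write $P(\mu,q)$ for the distribution with design $\mu$ and a binary response with regression function $q$. Fix a countable base of nonempty open sets for the weak topology on the probability measures on $S$.

Let $A\in\mathcal A$ have boundary meeting $U$. Let $M_A$ consist of the atomless probability measures with support $S$ and $\mu(\partial A\cup\partial S)=0$. It contains the uniform distribution on $U\setminus\partial A$. It is a $G_\delta$ set, since it is defined by positivity on countably many open sets, by vanishing on a closed set, and by the vanishing of $\mu\otimes\mu$ on the diagonal. Hence $M_A$ is a Baire space.

For $\mu\in M_A$, the distribution $P(\mu,I_A)$ has $\Delta=1$. It depends weakly continuously on $\mu\in M_A$, because $\mu(\partial A)=0$. Lemma 4 and Baire's theorem yield an integer $N$ and a basic open set $O$ such that
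$$\mathbf E_{P(\mu,I_A)}t_n\ge\tfrac12\qquad\text{for all }n\ge N,\ \mu\in O\cap M_A.\tag{14}$$
Let $\mathcal A_{U,N,O}$ consist of the sets $A\in\mathcal A$ that have boundary meeting $U$ and satisfy (14). Let $\rho(A,r)$ be the supremum of the common radii of two balls, one in $U\cap A$ and one in $U\setminus A$, with centers at most $r$ apart. We claim that, for each nonempty subclass,
$$\inf_{A\in\mathcal A_{U,N,O}}\rho(A,r)>0\qquad\text{for every }r>0.\tag{15}$$

Suppose instead that $\rho(A_k,r)\to0$ for sets $A_k$ in the subclass. After passing to a subsequence, the closures of $U\cap A_k$ and $U\setminus\overline{A_k}$ converge in Hausdorff distance to compact sets $K_1$ and $K_0$. A point of $U\setminus K_0$ has a fixed ball around it that eventually lies in $\overline{A_k}$, hence in $A_k$ by regularity. A point of $U\setminus K_1$ has a fixed ball around it that eventually misses $A_k$. So any two such points are more than $r$ apart. The continuous function
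$$q(x)=\min\{1,\operatorname{dist}(x,U\setminus K_1)/r\},$$
with $\operatorname{dist}(x,\emptyset)=\infty$, therefore equals zero on $U\setminus K_1$ and one on $U\setminus K_0$.

Choose $\mu_0\in O$ with a positive density on $S$. Then $q\mu_0$ is concentrated on $K_1$, and $(1-q)\mu_0$ on $K_0$. By moving mass over distances tending to zero and spreading it over small balls, we obtain atomless measures $\nu_k^1$ on $U\cap A_k$ and $\nu_k^0$ on $U\setminus\overline{A_k}$. They have the same total masses as $q\mu_0$ and $(1-q)\mu_0$ and converge weakly to them.

Let $\mu_k$ be the mixture of $\nu_k^0+\nu_k^1$, with weight $1-1/k$, and any member of $M_{A_k}$. Then $\mu_k\in O\cap M_{A_k}$ for large $k$, and
$$P(\mu_k,I_{A_k})\to P(\mu_0,q)\quad\text{weakly}.$$
By (14) and Lemma 4 b), $\mathbf E_{P(\mu_0,q)}t_n\ge1/2$ for all $n\ge N$. But $P(\mu_0,q)$ satisfies (2) with $f=g=q$ and has $\Delta=0$. This contradicts Lemma 4 a) and proves (15).

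There are countably many triples $(U,N,O)$. List the corresponding infima in (15) as $\psi_1(r),\psi_2(r),\dots$, and put
$$\psi(r)=\tfrac12\min_{k\le1/r}\psi_k(r).$$
Every open set meeting $\partial A$ contains a rational ball meeting $\partial A$. Hence every $A\in\mathcal A$ is $\psi$-thick. □

**Proof of Corollary 1.** a) The set $\partial A$ is covered by countably many compact sets of upper box dimension less than $d$ (Falconer (2003), Chapter 3). Let $V$ be open and meet $\partial A$. By Baire's theorem, some relatively open portion of $\partial A\cap V$ lies in one of these sets. So there are $\kappa>0$ and a ball $U$ meeting $\partial A$, with $\overline U\subset V$, such that
$$N_\rho=\{x\in U:\operatorname{dist}(x,\partial A)<\rho\}$$
has volume at most $\rho^\kappa$ for small $\rho$.

Take two closed balls of equal radius in $U$, one in $A$ and one outside $\overline A$, and join them by parallel segments. By Fubini's theorem, one segment meets $N_\rho$ in length at most $c\rho^\kappa$, where $c$ does not depend on $\rho$. For small $\rho$, this segment meets both of the closed sets $\{\operatorname{dist}(\cdot,A^c)\ge\rho\}$ and $\{\operatorname{dist}(\cdot,A)\ge\rho\}$. Between a closest pair of their points on the segment, it stays in $N_\rho$. These two points are thus at most $c\rho^\kappa$ apart. For $\rho=e^{-1/r}$ and small $r$, this is less than $r$. So $A$ is $\psi$-thick.

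b) Both classes are invariant. Given any gauge $\psi$, we construct a member that is not $\psi$-thick. It has the form
$$A=\{(u,y):u\in(0,1)^{d-1},\ -1<y<\varphi(u)\},$$
where $\varphi$ is the uniform limit of continuous piecewise linear functions $\varphi_k$, starting from $\varphi_0=0$.

Let $L_k$ be the Lipschitz constant of $\varphi_{k-1}$. Choose a small $r_k>0$ and put $\alpha_k=2(L_k+1)r_k$. Take two disjoint finite subsets of $(0,1)^{d-1}$, each meeting every ball of radius $\min\{r_k,\psi(r_k)\}$ centered in $[1/4,3/4]^{d-1}$. Obtain $\varphi_k$ by adding pyramids with disjoint bases to $\varphi_{k-1}$, of height $\alpha_k$ at the first set and $-\alpha_k$ at the second. A pyramid of base width $b$ adds area $O(\alpha_kb^{d-2})$. For $d\ge3$ we make the total added area at most $2^{-k}$.

Let $M_k$ be a sufficiently large multiple, depending only on $d$, of the area of the graph of $\varphi_k$. Choose $\delta_k\le r_k$ so small that $M_k\delta_k^{1-d}$ balls of radius $\delta_k$ cover this graph and that $M_k\delta_k^{1/k}\le1$. The numbers $r_k$ are chosen successively so that $\sum_k\alpha_k\le1/2$ and $\sum_{l>k}\alpha_l\le\delta_k$.

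The balls with doubled radii then cover the graph of $\varphi$. For $d=2$ it follows that this graph has Hausdorff dimension one. For $d\ge3$ the $M_k$ are bounded, so it has finite area. Hence $A\in\mathcal A$.

Finally consider balls of radius $\psi(r_k)$ in $V=(1/4,3/4)^{d-1}\times(-1,1)$. If a ball with center $(u,y)$ lies in $A$, then a downward pyramid near $u$ gives
$$y<\varphi_{k-1}(u)+L_kr_k-\alpha_k+\delta_k\le\varphi_{k-1}(u)-(L_k+1)r_k.$$
Likewise, the center $(u',y')$ of a ball in $A^c$ satisfies $y'\ge\varphi_{k-1}(u')+(L_k+1)r_k$. If $|u-u'|\le r_k$, then $y'-y>r_k$. So the two centers are never within $r_k$ of each other. Since $r_k\to0$, the set $A$ is not $\psi$-thick. □

**Proof of Theorem 2.** We check the conditions of Lemma 3 with $e=0$. Condition (7) holds by Lemma 1. Put $V(C)=\mathbf{Var}\{m(X)|X\in C\}$. Then $D(C)^2\le V(C)$. By martingale convergence, $V(C_\ell(x))\to0$ for $\mu$-almost all $x\in S^\circ$, so in particular $\inf_{\mathcal C}V=0$. It suffices to prove (9) for numbers $s(C)$ with
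$$V(C)\le s(C)^2\le6V(C).\tag{16}$$

In case (ii), let $\sigma^2=\mathbf{Var}\{Y|X\}$. Lemma 1 and the analogue of (8) for $Y^2$ show that $v_n(C)-\sigma^2-V(C)\to0$ uniformly on $\mathcal C_n$. Hence the minimum in (5) tends to $\sigma^2$, and (9) holds with $s(C)^2=V(C)$.

In case (i), we have $b_n(\mathbb R^d)-a_n(\mathbb R^d)\to\operatorname{diam}R(S)$, by (7) and martingale convergence. The strong law and monotonicity then show that $\tau_n$ converges to the solution $\tau>0$ of
$$\tau(1+\operatorname{diam}R(S))+\mathbf E\min\{2,\tau|Y|\}=\tfrac12.$$
By independence, $p^*:=|\mathbf Ee^{\mathrm i\tau\epsilon}|^2\ge|\mathbf Ee^{\mathrm i\tau Y}|^2\ge1/4$. For independent $X',X''$ with distribution $\mu(\cdot|C)$,
$$p(C):=|\mathbf E\{e^{\mathrm i\tau Y}|X\in C\}|^2=p^*\,\mathbf E\cos\big(\tau(m(X')-m(X''))\big).$$
The argument of the cosine lies in $[-1/2,1/2]$, where $t^2/3\le1-\cos t\le t^2/2$. Therefore $s(C)^2=6(p^*-p(C))/\tau^2$ satisfies (16), and $\sup_{\mathcal C}p=p^*$.

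For rational $\eta>0$, eventually $|e^{\mathrm i\tau_ny}-e^{\mathrm i\tau y}|\le\min\{2,\eta|y|\}$ for all $y$. On every cube, the conditional expectation of this bound is at most $\mathbf E\min\{2,\eta(\|m\|_\infty+|\epsilon|)\}$, which tends to zero with $\eta$. Apply Lemma 1 b) to the bound, to $\cos\tau y$ and to $\sin\tau y$. This gives $p_n-p\to0$ uniformly on $\mathcal C_n$. Hence the maximum in (4) tends to $p^*$, and (9) follows. □

**Proof of Theorem 3.** *a) implies b).* The moment bound gives (3). It also makes the mean $\theta(Q)$ a continuous function on $\mathcal Q$. Metrize weak convergence by
$$\varrho(P,P')=\sum_{k\ge1}2^{-k}\Big|\int H_k\,d(P-P')\Big|$$
with suitable continuous functions $|H_k|\le1$.

The probability measures $\pi$ on $\mathcal Q$ form a compact space. On it, $\varrho(\bar\pi,\mathcal Q)$ and $D(\pi)=\int|\theta-\int\theta\,d\pi|\,d\pi$ are continuous. Let $\Pi$ be the closed set of those $\pi$ under which $\theta$ takes at most two values. By a), $D(\pi)=0$ whenever $\pi\in\Pi$ and $\bar\pi\in\mathcal Q$. Compactness thus provides a continuous nondecreasing function $\Omega$ on $[0,2]$, depending only on $\mathcal Q$, with $\Omega(0)=0$ and
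$$D(\pi)\le\Omega(\varrho(\bar\pi,\mathcal Q))\qquad(\pi\in\Pi).\tag{17}$$

Use the gap estimate with $s_n(C)=\Omega(\varrho(P_{n,C},\mathcal Q))$. Let $\kappa(x)\in\mathcal Q$ be the conditional distribution of $Y$ given $X=x$, and let $\pi_C$ be the distribution of $\kappa(X)$ given $X\in C$. Then $\bar\pi_C$ is the distribution of $Y$ given $X\in C$, and $D(\pi_C)=D(C)$. Put $s(C)=\Omega(\varrho(\bar\pi_C,\mathcal Q))$.

Lemma 1 b), applied to each $H_k$, gives (9). By martingale convergence, $\bar\pi_{C_\ell(x)}\to\kappa(x)$ almost everywhere on $S^\circ$, which gives (10). If $\operatorname{diam}C_k\to0$, then every limit point of $\pi_{C_k}$ lies in $\Pi$, because $f$ and $g$ are uniformly continuous on $S$. So (17) implies $\limsup(D(C_k)-s(C_k))\le0$, which is (11). Lemma 3 now gives b).

Clearly b) implies c).

*c) implies a).* Suppose that $Q=(1-\lambda)\bar\pi_a+\lambda\bar\pi_b\in\mathcal Q$ violates a). Let $c\in(a,b)$ be its mean, and choose $t$ with
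$$\max\{c-a,b-c\}<t<b-a.$$
Write points of the unit cube as $x=(u,x_d)$. Consider triples $(\varphi,\kappa_a,\kappa_b)$, where $\varphi:[0,1]^{d-1}\to[1/4,3/4]$ is continuous and $\kappa_a,\kappa_b$ are measurable maps from the cube to $\mathcal Q_a,\mathcal Q_b$. Modulo null sets, these triples form a complete metric space under
$$\|\varphi-\varphi'\|_\infty+\operatorname{vol}\{(\kappa_a,\kappa_b)\ne(\kappa_a',\kappa_b')\}.$$
Let $X$ be uniform, and let $Y$ have conditional distribution $\kappa_a(X)$ below the graph of $\varphi$ and $\kappa_b(X)$ above it. This distribution has $\Delta=b-a$ and depends continuously on the triple in total variation.

Let $\Delta_n$ be the estimate in c). By Baire's theorem, there are $N$ and a nonempty open set of triples on which
$$\mathbf P\{\Delta_n>t\}\ge\tfrac12\qquad(n\ge N).\tag{18}$$
Choose a triple $(\varphi_0,\kappa_a,\kappa_b)$ in this set with $1/4<\varphi_0<3/4$. For small $\eta>0$, inequality (18) remains true if $\varphi_0$ is changed by at most $\eta$ and the two maps are changed arbitrarily on the layer
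$$\Lambda=\{x:|x_d-\varphi_0(u)|\le\eta\}.$$
Fix $n\ge N$. We pass to two limits.

First cut $\Lambda$ into finitely many cells of volume at most $v$. On each cell, independently, give $(\kappa_a,\kappa_b)$ a constant value drawn from $\pi_a\otimes\pi_b$. Two design points share a cell with probability at most $n^2v$. Averaging and letting $v\to0$ shows that (18) also holds with $(\kappa_a,\kappa_b)=(\bar\pi_a,\bar\pi_b)$ on $\Lambda$, for every continuous $\varphi$ with $\|\varphi-\varphi_0\|_\infty\le\eta$.

Next choose such functions $\varphi_k$ as follows. Outside a set of $u$ of volume at most $1/k$, let $\varphi_k=\varphi_0-\eta$ where the fractional part of $ku_1$ is less than $\lambda$, and $\varphi_k=\varphi_0+\eta$ elsewhere. The indicators $q_k=I_{\{x_d>\varphi_k(u)\}}$ converge weak\* in $L^\infty$ to the function that equals $0$ below $\Lambda$, $\lambda$ on $\Lambda$ and $1$ above $\Lambda$.

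The probability in (18) is a finite sum of integrals over $x_1,\dots,x_n$. Each integrand is a fixed bounded measurable function times a product that contains, for each $i$, either $q_k(x_i)$ or $1-q_k(x_i)$. Such tensor products converge weak\* as well. So (18) holds when the conditional distribution is $\kappa_a$ below $\Lambda$, $Q$ on $\Lambda$ and $\kappa_b$ above $\Lambda$.

This distribution does not depend on $n$ and belongs to the class in c). To see this, take $A=\Lambda$ and $f=c$, and let $g$ pass continuously from $a$ to $b$ inside $\Lambda$. Its maximal jump is $\max\{c-a,b-c\}<t$. Hence (18) contradicts the consistency of $\Delta_n$. □
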